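# THE EXACT EFFECTIVENESS OF STATIONARY POLICIES FOR JOINT REPLENISHMENT WITH A FIXED BASE PERIOD

Claude

*Autonomous unpublished manuscript*

We study the joint replenishment problem with constant demand rates, one joint ordering cost, no shortages, and orders restricted to multiples of a fixed base period. Teo and Bertsimas showed that some stationary policy costs at most 1.043 times the dynamic optimum. We prove that the exact worst-case ratio is 75/73 ≈ 1.0274, so that stationary policies are 97.3% effective. A policy meeting this bound can be found with a linear number of arithmetic operations, and on a two-item instance no stationary policy does better, even with staggered orders. The bound cannot be obtained by comparison with the relaxation used previously, whose integer version has ratio exactly 25/24. Our analysis rounds the dynamic policy itself, using weights of which one is negative. When demand occurs at integer times and holding cost is charged on end-of-period stock, the exact ratio is 30/29.

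## 1. INTRODUCTION

In the joint replenishment problem (JRP) there are $n$ items. Item $i$ is consumed at a constant rate $d_i>0$ and is held at a cost of $h_i>0$ per unit per unit time. Each order for item $i$ costs $K_i\ge0$, and a joint cost $K_0\ge0$ is paid at every time at which at least one item is ordered. Initial inventories are zero, orders arrive at once, and shortages are forbidden. We work in the *fixed base period model*, with the base period scaled to 1, so orders are placed only at times $0,1,2,\dots$. We write $H_i=h_id_i/2$ and $\kappa_i=K_i/H_i$.

A *dynamic policy* is any feasible ordering plan. If $C(N)$ is its cost during $[0,N)$, its average cost is $\liminf_N C(N)/N$. Let $Z^*$ be the infimum of this quantity over all policies. A policy is *stationary* if, after the initial order, each item $i$ is ordered at equal intervals of some integer length $T_i$. The items may have different phases, and the intervals need not divide one another. Let $Z_S$ be the infimum of the average cost over stationary policies. Such policies are much easier to operate than general ones, and we ask how large $Z_S/Z^*$ can be.

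The first answers came from the power-of-two policies of Roundy (1985, 1986), Maxwell and Muckstadt (1985), and Jackson et al. (1985). These give a ratio of $3/(2\sqrt2)\approx1.061$ for a fixed base period, and $1/(\sqrt2\ln2)\approx1.020$ when the base period can be chosen freely. Teo and Bertsimas (2001) strengthened the relaxation behind these results, and rounded its solution at random to intervals in either $\{1,2,4,\dots\}$ or $\{1,3,6,12,\dots\}$. Their main theorem states that $Z_S\le1.043\,Z^*$ in the fixed base period model. To our knowledge this has remained the best bound on $Z_S/Z^*$.

Later work has concentrated on computation. Finding a best stationary policy is hard (Schulz and Telha 2011, Cohen-Hillel and Yedidsion 2018). Segev (2024, 2025a) gave approximation schemes for this task, with the best stationary policy as the benchmark. Segev (2024) also showed that evenly spaced joint orders slightly improve on the power-of-two bound when the base period is variable. Approximation schemes against the dynamic optimum are known in discrete time with a finite horizon (Nonner and Sviridenko 2013; see also Segev 2014) and in continuous time (Segev 2025b), but their policies need not be stationary. These schemes therefore do not measure the cost of stationarity. Chen (1998) determined that cost for certain multiechelon systems with backlogging.

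This paper determines it for the fixed base period JRP. The results are as follows.

1. Every instance satisfies $Z_S\le\frac{75}{73}Z^*$. A stationary policy meeting the bound is found with $O(n)$ arithmetic operations, counting square roots and rounding to integers as single operations (Theorem 1).

2. There is a two-item instance with $Z_S=\frac{75}{73}Z^*$ (Theorem 2). In particular, the 98% guarantee of the variable base model fails for stationary policies when the base period is fixed.

3. The worst-case ratio of $Z_S$ to the integer version of the Teo–Bertsimas relaxation is exactly $25/24\approx1.0417$ (Theorem 3). Thus their bound is nearly the best that their relaxation can certify.

4. If demand occurs at integer times and holding cost is charged on end-of-period stock, the same algorithm has ratio $30/29$. This is again the best possible for stationary policies (Theorem 4).

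We use two known rounding ideas. The randomly shifted power-of-two grid is due to Roundy (1985, 1986). Choosing probabilities so that ordering and holding costs grow by the same factor, and mixing policies built on different basic periods, follow Teo and Bertsimas (2001). The new step is to apply the rounding to the gaps between the joint orders of an arbitrary dynamic policy. An item ordered three periods apart, across a gap of length 2, forces a neighboring gap of length 1. The same holds for four periods and a gap of length 3. The relaxation ignores these unit gaps, and we charge the largest rounding losses to them.

In §2 we give the algorithm and the rounding estimates. In §3 we compare the algorithm with dynamic policies and prove tightness. End-of-period holding costs are treated in §4.

## 2. RANDOMIZED ROUNDING OF THE BASIC PERIOD

Throughout, $\rho=75/73=1.02739\ldots$. For $\kappa\ge0$, real $t>0$, and positive integers $b$ and $g$, define

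$$
q_t(\kappa)=\frac{\kappa}{t}+t,\qquad
c_b(\kappa)=\min_{k\in\mathbb Z,\,k\ge1}q_{kb}(\kappa),\qquad
\ell_g(\kappa)=\min_{t\in\mathbb Z,\,t\ge g}q_t(\kappa).
$$

We often omit the argument $\kappa$; an inequality between such functions is then asserted for all $\kappa\ge0$. Note that $q_t\ge2\sqrt\kappa$. Also, $c_b=q_{kb}$ for $(k-1)kb^2\le\kappa\le k(k+1)b^2$, so $c_b$ is piecewise linear with breakpoints $k(k+1)b^2$.

Ordering item $i$ every $t$ periods costs $H_iq_t(\kappa_i)$ per period, apart from the joint cost. Put

$$
F(b)=\frac{K_0}{b}+\sum_iH_ic_b(\kappa_i),\qquad
G(g)=\frac{K_0}{g}+\sum_iH_i\ell_g(\kappa_i).
$$

The *policy with basic period $b$* orders each item at its best multiple of $b$, starting at time 0. It is stationary and costs at most $F(b)$. The function $G$ is the objective of the Teo–Bertsimas relaxation when all intervals are integers and the joint interval is $g$.

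**ALGORITHM A.**

1. Let $m$ be the least integer $g\ge4$ with $\sum_i\big(g(g+1)H_i-K_i\big)^+\ge K_0$.
2. Let $\beta_j=2^{j/8}m$ for $j=-4,\dots,4$. Let $B$ consist of $1,\dots,6$ and all the numbers $\lfloor\beta_j\rfloor$ and $\lceil\beta_j\rceil$.
3. Return the policy whose basic period minimizes $F$ over $B$. Let $Z_A=\min_{b\in B}F(b)$.

Since $\ell_{g+1}-\ell_g=\big(1-\kappa/(g(g+1))\big)^+$, we have

$$
g(g+1)\big(G(g+1)-G(g)\big)=\sum_i\big(g(g+1)H_i-K_i\big)^+-K_0 .
$$

The right side is nondecreasing in $g$. Hence $m$ minimizes $G$ over the integers $g\ge4$.

Step 1 amounts to finding the least $y\ge0$ with $\sum_i(yH_i-K_i)^+\ge K_0$. Testing the median of the remaining $\kappa_i$ lets us discard or merge half of the remaining terms, so this takes $O(n)$ operations, as in Queyranne (1987) and Lu and Posner (1994). Since $|B|\le23$, the whole algorithm takes $O(n)$ operations.

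### 2.1. Rounding a Single Item

**LEMMA 1.** *Let $0<u\le t\le v$ with $u<v$, and let $X,Y\ge0$. Then*

$$
\min\Big\{\frac Xu+Yu,\ \frac Xv+Yv\Big\}\le r\Big(\frac Xt+Yt\Big),
$$

*where*

$$
r=\frac{(u+v)t}{t^2+uv}=1+\frac{(t-u)(v-t)}{t^2+uv}\le\frac{u+v}{2\sqrt{uv}}.
$$

**PROOF.** The quantity $rt=(u+v)t^2/(t^2+uv)$ increases from $u$ to $v$ as $t$ does. So there is a random $T\in\{u,v\}$ with $E(T)=rt$. Since $1/T=(u+v-T)/(uv)$, we get $E(1/T)=r/t$, and the first claim follows. The bound on $r$ follows from $t^2+uv\ge2t\sqrt{uv}$. □

If $b$ divides $t$, then $c_b\le q_t$. Otherwise, for $t>b$, we may apply Lemma 1 to the multiples of $b$ adjacent to $t$. For integers $t$ this gives

$$
c_2\le\tfrac{18}{17}q_3,\qquad
c_2\le\tfrac{50}{49}q_t\quad(t\ge4),\qquad
c_3\le\tfrac{18}{17}q_t\quad(t\ge3).\tag{1}
$$

Indeed, for $b=2$ and odd $t$ we have $r=1+1/(2t^2-1)$. For $b=3$ and $t\ge4$ we have $(t-u)(v-t)\le2$ and $t^2+uv\ge34$.

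We also need a sharper estimate for four particular distributions of $b$.

**LEMMA 2.** *In each of the following cases, $\sum_b\mu_bc_b\le\rho\,\ell_g$.*

| Case | Support of $\mu$ | Probabilities | $g$ |
|---|---|---|---|
| (i) | 3, 4, 5 | $(3,5,4)/12$ | 4 |
| (ii) | 4, 5, 6 | $(3,3,4)/10$ | 5 |
| (iii) | 2, 3, 4 | $(14,39,20)/73$ | 5 |
| (iv) | 2, 3, 4 | $(6,15,8)/29$ | 5 |

**PROOF.** For each integer $t\ge g$, the function $\sum_b\mu_bc_b-\rho q_t$ is linear between consecutive breakpoints of the $c_b$, and these breakpoints are unbounded. It therefore suffices to check the claim at $\kappa=0$ and at the breakpoints.

We first show that $\kappa\ge\frac83b^2$ implies

$$
c_b(\kappa)\le\frac{5}{2\sqrt6}\cdot2\sqrt\kappa<\rho\cdot2\sqrt\kappa .
$$

If $\sqrt\kappa\ge2b$, apply Lemma 1 with $t=\sqrt\kappa$, $u=kb$, $v=(k+1)b$ and $k\ge2$. Otherwise $x=2b/\sqrt\kappa$ lies in $(1,\sqrt{3/2}\,]$, and $q_{2b}/(2\sqrt\kappa)=(x+1/x)/2\le5/(2\sqrt6)$.

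What remains is $\kappa=0$ and the breakpoints below $\frac83\bar b^2$, where $\bar b$ is the largest point in the support of $\mu$. All of these appear in the following table. The last four columns give $\sum_b\mu_bc_b/\ell_g$, rounded up. Entries that are not needed are left blank.

| $\kappa$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ | $c_6$ | $\ell_4$ | $\ell_5$ | (i) | (ii) | (iii) | (iv) |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 2 | 3 | 4 | 5 | 6 | 4 | 5 | 1.0209 | 1.0200 | 0.6165 | 0.6138 |
| 8 | 6 | 17/3 | 6 | | | | 33/5 | | | 0.8822 | 0.8830 |
| 18 | 17/2 | 9 | 17/2 | 43/5 | | 17/2 | 43/5 | 1.0187 | | 1.0195 | 1.0185 |
| 24 | 10 | 10 | 10 | | | | 49/5 | | | 1.0205 | 1.0205 |
| 32 | 34/3 | 34/3 | 12 | 57/5 | 34/3 | 34/3 | 34/3 | 1.0265 | 1.0195 | 1.0162 | 1.0163 |
| 50 | | 43/3 | 57/4 | 15 | 43/3 | 99/7 | 99/7 | 1.0268 | 1.0259 | | |
| 54 | | 15 | 59/4 | 77/5 | | 103/7 | | 1.0214 | | | |
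| 72 | | | 17 | 86/5 | 18 | | 17 | | 1.0271 | | |

Every ratio is below $\rho$. □

### 2.2. Joint Intervals of Length at Least Four

For long joint intervals, the relaxation is strong enough.

**PROPOSITION 1.** *For every integer $g\ge4$, $Z_A\le\rho\,G(g)$.*

**PROOF.** By the choice of $m$, it suffices to prove $Z_A\le\rho G(m)$.

*Case (a): $m=4$ or $m=5$.* Draw $b$ from distribution (i) or (ii) of Lemma 2, respectively. Then $mE(1/b)$ equals $61/60$ or $121/120$, both less than $\rho$. Together with Lemma 2 this gives $E(F(b))\le\rho G(m)$. Both supports lie in $B$.

*Case (b): $m\ge6$.* We use a discrete version of Roundy's random shift. For real $\beta>0$, let

$$
P(\beta)=\frac{K_0}{\beta}+\sum_iH_i\min_{k\in\mathbb Z,\,k\ge0}q_{2^k\beta}(\kappa_i).
$$

Let $J$ take each of the values $-3,\dots,3$ with probability $1/8$, and each of $-4$ and $4$ with probability $1/16$. Put $s=(\ln2)/8$ and

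$$
\gamma=E\cosh(Js)=\tfrac18\big(1+2\cosh s+2\cosh2s+2\cosh3s+\cosh4s\big)<1.0208 .
$$

By symmetry, $E(\beta_J)=\gamma m$ and $E(1/\beta_J)=\gamma/m$.

We claim that $E(P(\beta_J))\le\gamma G(m)$. The claim holds for the $K_0$ term. For an item with $\kappa\le m^2$, the choice $k=0$ gives expected value $\gamma q_m=\gamma\ell_m$.

For an item with $\kappa>m^2$, let $x=\ln(\sqrt\kappa/m)>0$. Then

$$
q_{2^k\beta_j}(\kappa)=2\sqrt\kappa\,\cosh(js-x+8ks).
$$

Since $js-x<4s$, some $k\ge0$ puts the argument of $\cosh$ in $[-4s,4s]$. Let $D$ be the function of period $8s$ that agrees with $\cosh$ on that interval. The expected minimum over $k$ is at most $2\sqrt\kappa$ times

$$
E\big(D(Js-x)\big)=\frac18\sum_{j=-4}^{3}D(js-x).
$$

This expression has period $s$ in $x$. On $[-s,0]$ it equals $\frac18\sum_{j=-4}^3\cosh(js-x)$, which is convex and equals $\gamma$ at both endpoints. It is therefore at most $\gamma$ everywhere. As $2\sqrt\kappa\le\ell_m$, the claim follows.

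Now choose $j$ with $P(\beta_j)\le\gamma G(m)$, and fix the minimizing exponents $k$ in $P(\beta_j)$. Then $P(\beta_j)=X/\beta_j+Y\beta_j$ for some $X,Y\ge0$, and $F(b)\le X/b+Yb$ for every positive integer $b$. If $\beta_j$ is an integer, we are done. Otherwise, since $\beta_j\ge6/\sqrt2>4$, Lemma 1 with $u=\lfloor\beta_j\rfloor\ge4$ and $v=u+1$ gives

$$
Z_A\le\frac{9}{2\sqrt{20}}\,\gamma\,G(m)\le1.0063\cdot1.0208\,G(m)<\rho\,G(m).\qquad\square
$$

### 2.3. Joint Intervals of Length at Most Three

For $g=1,2,3$, define weights $w^g=(w^g_1,\dots,w^g_4)$ on the basic periods $1,2,3,4$ by

$$
w^1=\tfrac1{73}(80,-16,9,0),\qquad
w^2=\tfrac1{73}(5,59,9,0),\qquad
w^3=\tfrac1{73}(0,14,39,20).
$$

Let $\Phi_g=\sum_bw^g_bc_b$. Direct calculation gives

$$
\sum_bw^g_b=1,\qquad\sum_b\frac{w^g_b}{b}=\frac\rho g,\qquad\sum_bw^g_b\,b=\rho g.\tag{2}
$$

For $g=1$, no probability distribution can satisfy (2), because $1/b\le1$. The negative entry of $w^1$ allows a unit gap to absorb part of the loss on a neighboring gap.

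**PROPOSITION 2.** *For integers $t$, the following hold.*

(a) *$\Phi_1\le\rho q_t$ for all $t\ge1$.*

(b) *For $g\in\{2,3\}$, $\Phi_g\le\rho q_t$ for all $t\ge g$ with $t\ne g+1$.*

(c) *For $g\in\{2,3\}$, $\Phi_1+g\Phi_g\le\rho(g+1)q_{g+1}$.*

**PROOF.** (a) It suffices to show $\Phi_1\le\rho c_1$, which is equivalent to $5c_1+9c_3\le16c_2$. If $\kappa\le8$, then

$$
5c_1+9c_3\le5q_1+9q_3=8\kappa+32=16c_2 .
$$

If $\kappa>8$, then $c_1=q_t$ for some $t\ge3$. By (1), $5c_1+9c_3\le(5+9\cdot\frac{18}{17})c_1\le16c_1\le16c_2$.

(b) For $t=g$, use $w^g\ge0$, $c_b\le q_b$, and (2). For $g=2$ and $t\ge4$, (1) gives

$$
73\,\Phi_2\le\big(5+59\cdot\tfrac{50}{49}+9\cdot\tfrac{18}{17}\big)q_t\le75\,q_t .
$$

For $g=3$ and $t\ge5$, use case (iii) of Lemma 2.

(c) By (1),

$$
73(\Phi_1+2\Phi_2)=90c_1+102c_2+27c_3\le(90+108+27)\,q_3=3\cdot75\,q_3,
$$

$$
73(\Phi_1+3\Phi_3)=80c_1+26c_2+126c_3+60c_4\le\big(166+126\cdot\tfrac{18}{17}\big)q_4\le4\cdot75\,q_4 .\qquad\square
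$$

## 3. COMPARISON WITH DYNAMIC POLICIES

### 3.1. The 97.3% Guarantee

**THEOREM 1.** *For every dynamic policy and every positive integer $N$,*

$$
Z_A\le\frac{75}{73}\cdot\frac{C(N)}{N}.
$$

*Consequently $Z_S\le Z_A\le\frac{75}{73}Z^*$.*

**REMARK 1.** The proof amounts to the following rounding of the dynamic policy. Pick a time uniformly in $[0,N)$, and choose the basic period according to the length of the gap between joint orders that contains it. The rule for unit gaps has a negative weight, but we use that rule sparingly enough that the overall mixture is a probability distribution. Algorithm A itself does not need to know the dynamic policy.

**PROOF.** The times at which something is ordered cut $[0,N)$ into *gaps*. Let $n_g$ be the number of gaps of length $g$, so that $\sum_ggn_g=N$.

Every item is ordered at time 0. The orders of item $i$ cut $[0,N)$ into *cycles*, each a union of consecutive gaps. The last gap and the last cycles are truncated at $N$. During a cycle, the stock of item $i$ must cover the demand up to the end of that cycle. A cycle of length $t$ therefore costs at least $K_i+H_it^2=H_i\,t\,q_t(\kappa_i)$. Writing $|I|$ for the length of a cycle $I$, we obtain

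$$
C(N)\ge K_0\sum_gn_g+\sum_iH_i\sum_{I\text{ a cycle of }i}|I|\,q_{|I|}(\kappa_i).\tag{3}
$$

Let $a=\min\{n_1,\,n_2+n_3\}$ and $\Psi_g=\sum_bw^g_bF(b)$. Define

$$
W=a\Psi_1+(n_1-a)F(1)+2n_2\Psi_2+3n_3\Psi_3+\rho\sum_{g\ge4}gn_gG(g).\tag{4}
$$

We show that $NZ_A\le W\le\rho\,C(N)$.

*The lower bound on $W$.* The first four terms of (4) are a linear combination of $F(1),\dots,F(4)$ whose coefficients sum to $n_1+2n_2+3n_3$. Only the coefficient of $F(2)$ could be negative. It equals

$$
\tfrac1{73}(-16a+118n_2+42n_3),
$$

which is nonnegative because $a\le n_2+n_3$. These four terms therefore total at least $(n_1+2n_2+3n_3)Z_A$. By Proposition 1, the last term is at least $\sum_{g\ge4}gn_gZ_A$. Hence $W\ge NZ_A$.

*The upper bound on $W$.* We expand (4) using the definitions of $F$ and $G$, and compare with (3) term by term. By (2), the coefficient of $K_0$ is

$$
\rho a+(n_1-a)+\rho\sum_{g\ge2}n_g\le\rho\sum_gn_g .
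$$

Fix an item $i$, and evaluate all functions at $\kappa_i$. The coefficient of $H_i$ is

$$
a\Phi_1+(n_1-a)c_1+2n_2\Phi_2+3n_3\Phi_3+\rho\sum_{g\ge4}gn_g\ell_g.\tag{5}
$$

Call a cycle of item $i$ *exceptional* if it consists of exactly two gaps, one of length 1 and one of length 2 or 3, in either order. Cycles are disjoint, so item $i$ has at most $a$ exceptional cycles. We can thus mark exactly $a$ unit gaps, including all those that lie in exceptional cycles. The marking may depend on $i$, since (5) involves only the number of marked gaps.

Distribute (5) among the gaps as follows:

- a marked unit gap receives $\Phi_1$;
- an unmarked unit gap receives $c_1$;
- a gap of length $g\in\{2,3\}$ receives $g\Phi_g$;
- a gap of length $g\ge4$ receives $\rho g\ell_g$.

Consider a cycle of length $t$. If it is exceptional, its two gaps receive at most $\rho tq_t$ in total, by Proposition 2(c).

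If it is not exceptional, each of its gaps receives at most $\rho gq_t$, where $g\le t$ is the length of the gap. For $g=1$ this follows from Proposition 2(a) and $c_1\le q_t$. For $g\ge4$ it follows from $\ell_g\le q_t$. For $g\in\{2,3\}$ we have $t\ne g+1$, since otherwise the cycle would be exceptional, and so Proposition 2(b) applies. The gap lengths sum to $t$, so this cycle also receives at most $\rho tq_t$.

Summing over cycles and items, (3) gives $W\le\rho\,C(N)$. □

### 3.2. A Tight Instance

Consider two items with

$$
K_0=6,\qquad(K_1,H_1)=(0,2),\qquad(K_2,H_2)=(24,3).\tag{6}
$$

**THEOREM 2.** *Instance (6) has $Z_S=25$ and $Z^*=73/3$. Hence the maximum of $Z_S/Z^*$ over all instances is exactly $75/73$.*

**PROOF.** Order item 1 at all times congruent to 0 or 1 modulo 3, and item 2 at all multiples of 3. In every three periods, the joint cost is $12$, item 1 costs $2(1^2+2^2)=10$, and item 2 costs $24+3\cdot3^2=51$. Thus $Z^*\le73/3$.

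Now take a stationary policy with intervals $T_1,T_2$ and arbitrary phases. The joint cost and item 1 together cost at least $6/T_1+2T_1$ per period. This is 7 if $T_1=2$, and at least 8 otherwise. Item 2 costs at least $24/T_2+3T_2$ per period. This is 17 if $T_2=3$, and at least 18 otherwise. So the total is at least 25 unless $(T_1,T_2)=(2,3)$.

In that remaining case, whatever the phases, the two items coincide exactly once in six periods. Orders then occur in four periods out of six, and the cost is at least $6\cdot\frac46+4+17=25$.

Hence $Z_S\ge25=\rho\cdot\frac{73}{3}$, and Theorem 1 forces equality in both bounds. □

**REMARK 2.** The zero value of $K_1$ is not essential. Setting $K_1=\varepsilon$ changes the average cost of any policy by at most $\varepsilon$.

### 3.3. The Limit of the Relaxation

Let $Z_G=\min_{g\ge1}G(g)$, the minimum being over integers. This is the relaxation of Teo and Bertsimas (2001, §4) with all variables restricted to positive integers, so it is at least as large as their lower bound. It is also a valid lower bound. Indeed, a gap of length $g$ inside a cycle of length $t$ has $q_t\ge\ell_g$, so (3) gives $C(N)\ge\sum_ggn_gG(g)\ge NZ_G$.

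**THEOREM 3.** *Every instance satisfies $Z_A\le\frac{25}{24}Z_G$. On instance (6), $Z_S=\frac{25}{24}Z_G$.*

**PROOF.** We show that $Z_A\le\frac{25}{24}G(g)$ for each $g$. For $g=1$ we have $G(1)=F(1)$, and for $g\ge4$ Proposition 1 applies.

For $g=3$, draw $b$ from $w^3$. By (2) and Proposition 2(b), only the interval $t=4$ needs attention. There (1) gives

$$
\Phi_3\le\tfrac1{73}\big(34+39\cdot\tfrac{18}{17}\big)q_4\le\tfrac{25}{24}q_4 .
$$

For $g=2$, draw $b\in\{1,2,3\}$ with probabilities $(5,34,9)/48$. Then $2E(1/b)=E(b)/2=25/24$, which handles the joint cost and $t=2$. By (1), $48E(c_b)\le(5+36+9)q_3=50q_3$. For $t\ge4$, it gives $48E(c_b)\le(5+34\cdot\frac{50}{49}+9\cdot\frac{18}{17})q_t\le50q_t$.

On instance (6), $G(1)=25$, $G(2)=24$, and $G(g)\ge6/g+2g+17\ge25$ for $g\ge3$. So $Z_G=24$, while $Z_S=25$. □

## 4. END-OF-PERIOD HOLDING COSTS

Suppose now that $d_i$ units are demanded at each integer time, just after orders arrive, and that $h_i$ is charged on each unit remaining. The feasible policies are unchanged. Each of them costs exactly $H=\sum_iH_i$ less per period than before. The best policies are therefore the same, but cost ratios are larger.

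We use a tilde for the new costs. Thus $\tilde q_t$, $\tilde c_b$, $\tilde\ell_g$ are the old functions minus 1, and $\tilde F$, $\tilde G$, $\tilde Z_A$, $\tilde Z_S$, $\tilde Z^*$ are the old values minus $H$. Let $\tilde\rho=30/29$.

**THEOREM 4.** *With end-of-period holding costs, $\tilde Z_S\le\tilde Z_A\le\frac{30}{29}\tilde Z^*$. Equality holds throughout on instance (6).*

**PROOF.** On instance (6) we have $H=5$, so Theorems 1 and 2 give $\tilde Z_S=\tilde Z_A=20$ and $\tilde Z^*=58/3$.

For the upper bound, we establish the analogues of Propositions 1 and 2. Since $\tilde\rho-\rho=15/(29\cdot73)$,

$$
\rho x-1\le\tilde\rho(x-1)\qquad\text{for all }x\ge5.\tag{7}
$$

*Long gaps.* We show that $\tilde Z_A\le\tilde\rho\,\tilde G(m)$. If $m\ge5$, then $G(m)\ge5H$, and the claim follows from Proposition 1 and (7) with $x=G(m)/H$.

If $m=4$, draw $b$ from distribution (i) of Lemma 2, for which $4E(1/b)=61/60\le\tilde\rho$. For an item with $\ell_4\ge5$, Lemma 2 and (7) give $E(\tilde c_b)\le\tilde\rho\,\tilde\ell_4$. For any other item, $\ell_4=q_4\ge4$. Since $E(b)/4=49/48\ge61/60$,

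$$
E(\tilde c_b)\le\tfrac{49}{48}q_4-1\le\tilde\rho(q_4-1)=\tilde\rho\,\tilde\ell_4 .
$$

Thus $\tilde Z_A\le\tilde\rho\,\tilde G(g)$ for all $g\ge4$.

*Single items.* Let $1\le u<t<v$. The ratio $\tilde q_u/\tilde q_t$ is nondecreasing in $\kappa$, and $\tilde q_v/\tilde q_t$ is nonincreasing. The two agree at $\kappa=uv$. Evaluating there gives

$$
\min\{\tilde q_u,\tilde q_v\}\le\Big(1+\frac{(t-u)(v-t)}{t^2-t+uv}\Big)\tilde q_t .
$$

In place of (1) we obtain

$$
\tilde c_2\le\tfrac{15}{14}\tilde q_3,\qquad
\tilde c_2\le\tfrac{45}{44}\tilde q_t\quad(t\ge4),\qquad
\tilde c_3\le\tfrac{16}{15}\tilde q_t\quad(t\ge3).\tag{8}
$$

*Short gaps.* Use the weights

$$
\tilde w^1=\tfrac1{29}(32,-6,3,0),\qquad
\tilde w^2=\tfrac1{29}(2,24,3,0),\qquad
\tilde w^3=\tfrac1{29}(0,6,15,8),
$$

and put $\tilde\Phi_g=\sum_b\tilde w^g_b\tilde c_b$. Each weight vector sums to 1 and satisfies

$$
\sum_b\frac{\tilde w^g_b}{b}=\frac{\tilde\rho}{g},\qquad
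\sum_b\tilde w^g_b(b-1)=\tilde\rho(g-1).\tag{9}
$$

The three parts of Proposition 2 now hold with tildes.

(a) We need $2\tilde c_1+3\tilde c_3\le6\tilde c_2$. For $\kappa\le8$, the left side is at most $2\tilde q_1+3\tilde q_3=3\kappa+6=6\tilde c_2$. For $\kappa>8$, (8) bounds it by $(2+3\cdot\frac{16}{15})\tilde c_1\le6\tilde c_2$.

(b) The case $t=g$ follows from (9). For $g=2$ and $t\ge4$, use (8) and $2+24\cdot\frac{45}{44}+3\cdot\frac{16}{15}\le30$. For $g=3$ and $t\ge5$, use case (iv) of Lemma 2 and (7).

(c) By (8),

$$
29(\tilde\Phi_1+2\tilde\Phi_2)=36\tilde c_1+42\tilde c_2+9\tilde c_3\le(36+45+9)\,\tilde q_3=3\cdot30\,\tilde q_3,
$$

$$
29(\tilde\Phi_1+3\tilde\Phi_3)=32\tilde c_1+12\tilde c_2+48\tilde c_3+24\tilde c_4\le\big(68+48\cdot\tfrac{16}{15}\big)\tilde q_4\le4\cdot30\,\tilde q_4 .
$$

A cycle of item $i$ of length $t$ now costs at least $H_i\,t\,\tilde q_t(\kappa_i)$, so (3) holds with tildes. In the analogue of (4), the coefficient of $\tilde F(2)$ is $(-6a+48n_2+18n_3)/29\ge0$. These are all the facts used in the proof of Theorem 1, which therefore yields $\tilde Z_A\le\tilde\rho\,\tilde Z^*$. □

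## 5. CONCLUDING REMARKS

In the fixed base period JRP, the worst-case effectiveness of stationary policies is exactly $73/75$ when stock is charged continuously, and exactly $29/30$ when it is charged at the ends of periods. In both cases it is enough to try at most 23 basic periods. Staggered phases and unrelated order intervals cannot improve the worst case.

The proof uses the integrality of the gaps, which leaves only two kinds of exceptional cycle. It does not determine the corresponding constant for a variable base period, or for one-warehouse multiretailer systems. Rounding the gaps of a dynamic policy may be useful for those models as well.
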